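# Worst-Case Limits for Selecting Polynomial Penalties in Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dustin, Clarke and Clarke build a penalty for a linear model by choosing the nonnegative coefficients of a polynomial in $|\beta_j|$ to minimize a validation error. We determine the worst-case cost of this choice for least squares. With $p$ covariates and degree $d\ge2$, it is governed by
$$D=\kappa\log(e\log p/\kappa^3),\qquad \kappa=\min\{d,\lfloor(\log p)^{1/3}\rfloor\}.$$
Over all designs with $n$ rows and all unit responses, the largest squared Gaussian width of the set of fits has order $\min\{n,D\}$. This order stops growing at degree $(\log p)^{1/3}$, although new fits keep appearing until the degree reaches order $\log p$. If all real exponents $q\ge1$ are allowed, $D$ has order $(\log p)^{1/2}$.

For Gaussian data whose covariance has rank at most $n/4$, with the $m$ validation points at most a small fraction of the sample, validation is uniformly consistent exactly when $m/D\to\infty$. In an example, the custom penalty has an unboundedly larger excess error than the validated LASSO. For fixed designs with a replicated Gaussian response and bounded signal-to-noise ratio, validation has regret at most of order $\sigma^2\sqrt{D/n}$. When $p$ exceeds a fixed power of $n$, no rule for selecting a polynomial penalty improves on its worst-case regret by more than a factor of order $(\log n)^{1/6}$.

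*MSC:* primary 62J07; secondary 62C20, 41A46.

## 1. Custom Penalties and Prediction

Many shrinkage methods penalize a power of the coefficients. Ridge regression uses the second power, the LASSO [2] uses the first, and bridge regression [3] allows others. The elastic net [4] mixes two powers.

Dustin, Clarke and Clarke [1] mix six powers and choose the mixture with a genetic algorithm whose fitness is the error on held-out data. They expect more terms to approximate the best penalty better. They also argue that the result cannot lose to a standard penalty, since standard penalties are among the candidates. That argument applies to the held-out error, but it does not account for the cost of the search on new data. Here we find that cost.

More formally, let $X$ be an $n\times p$ design and let $y\in\mathbb R^n$. For a set $Q\subset[1,\infty)$ of exponents, consider
$$
\hat\beta_\rho\in\arg\min_b\ \|y-Xb\|^2+\sum_{j=1}^p\rho(b_j),\qquad \rho(t)=\sum_{q\in Q}\alpha_q|t|^q. \tag{1.1}
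$$
The $\alpha_q$ are nonnegative, finitely many are nonzero, and they are otherwise unrestricted. The decay parameter is absorbed into them, and $Q=\{1,\dots,6\}$ gives the family of [1]. The fit $\theta_\rho(y)=X\hat\beta_\rho$ is unique. We write $T(X,y)$ for the closure of the set of all fits. A *validated fit* is a point of $T(X,y)$ with the least validation error, so we study the search at its global optimum.

The closest statistical work is by Feng and Simon [5]. They prove oracle inequalities whose complexity term is the number of tuning parameters times a logarithm. They assume a bounded range for these parameters and a Lipschitz dependence of the fit on them. For (1.1), that term grows linearly in the degree and gives no bound when the degree is unrestricted. Bellec and Yang [6] show that tuning a single quadratic penalty has a dimension-free cost. When parameters are tuned across many data sets, the known pseudo-dimension bounds grow at least linearly in $p$ [7, 8, 9]; this is a different sampling model from ours.

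Our geometric argument is related to work on small sets of solutions that nearly minimize many norms. Grouping vectors by rounded values of their norms is used by Chakrabarty and Swamy [10]. Gupta, Moondra and Singh [11] have an example requiring order $(\log p/\log\log p)^{1/3}$ solutions to serve the individual $\ell_q$ norms. In our results the cube root appears in the *logarithm* of the number of well-separated fits, because the norms are mixed.

Our first contribution is the exact order of the worst-case size of $T(X,y)$, for every degree. The upper bound needs no assumption on $X$. Our second is the number of validation points that the search needs, together with an example where it loses to the LASSO. Our third is a lower bound for every rule that selects a penalty from the family.

The paper is arranged as follows. Sec. 2 gives the geometric results and Sec. 3 their consequences for prediction. Sec. 4 discusses their scope. Proofs are in the Supplement, Sec. 5.

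## 2. Theoretical Results

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. In particular, they do not depend on the degree. Unmarked norms are Euclidean for vectors and operator norms for matrices.

### 2.1 Size of the Set of Fits

We treat two kinds of families together.

**Condition 1.** We have $p\ge3$, and one of the following holds.

- *Polynomial penalties:* $Q$ consists of the positive integers up to $d$, where $2\le d\le\infty$. We set $\nu=3$.
- *Bridge mixtures:* $Q=[1,\infty)$. We set $d=\infty$ and $\nu=2$.

For $t\ge1$ define
$$
\kappa(t)=\min\{d,\lfloor t^{1/\nu}\rfloor\},\qquad D(t)=\kappa(t)\log\frac{et}{\kappa(t)^\nu}.
$$
Write $L=\log p$ and $D=D(L)$. For large $p$ the orders are as follows.

| Family | Order of $D$ |
|---|---|
| Fixed degree $d$ | $d\log\log p$ |
| Degree $d\le(\log p)^{1/3}$ | $d\log(e\log p/d^3)$ |
| Any larger degree, or unrestricted degree | $(\log p)^{1/3}$ |
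| Bridge mixtures | $(\log p)^{1/2}$ |

The Gaussian width of a bounded set $U$ is $\mathcal W(U)=E\sup_{u\in U}\langle g,u\rangle$, where $g$ is standard normal. It measures how well a search over $U$ can follow noise.

**Theorem 2.1 (Width).** *Assume Condition 1.*

*(i) For every $X$, $y$ and $0<\tau\le1$, every nonempty $U\subset T(X,y)$ of diameter at most $\tau\|y\|$ satisfies $\mathcal W(U)\le C\|y\|\sqrt{\tau D}$. Moreover,*
$$\mathcal W(T(X,y))\le C\|y\|\sqrt{\min\{n,D\}}.$$

*(ii) If $n\ge2$ and $p\ge C$, there are $X$ and $y\ne0$ with*
$$\mathcal W(T(X,y))\ge c\|y\|\sqrt{\min\{n,D\}}.$$

The proof is in Secs. 5.1 and 5.2.

The reason for (i) is that a fit is nearly determined by its residual sum of squares and by the shape of the convex function $x\mapsto\log\|\hat\beta\|_{1/x}$. Polynomials see this function only at $1,1/2,1/3,\dots$, and these points crowd together. For (ii), we use pairs of exponents as independent switches.

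### 2.2 How Many Terms Are Enough

One might suspect that $D$ stops growing because high powers produce no new fits. This is not so. Let $T_d$ be the set $T(X,y)$ for polynomials of degree $d$, and let
$$
\operatorname{gap}(d,p)=\sup_{n,\;X,\;y\ne0}\ \sup_{\theta\in T_\infty}\frac{\operatorname{dist}(\theta,T_d)}{\|y\|}.
$$

**Theorem 2.2 (Approximation).** *For $p\ge3$ and finite $d$,*
$$
\tfrac12\big(1-(p-1)^{-1/d}\big)\le\operatorname{gap}(d,p)\le\sqrt{(\log p)/d}.
$$
*Hence the gap tends to zero if and only if $d/\log p\to\infty$.*

The proof is in Sec. 5.3.

Thus no fixed degree is enough for all designs. Between $(\log p)^{1/3}$ and $\log p$, added terms enlarge the family without changing the order of its worst-case width.

## 3. Optimizing Over the Penalty

### 3.1 Random Design

**Condition 2.** The $n$ training points and $m$ validation points are IID from $Y=x^T\beta+\epsilon$. Here $x\sim N(0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2)$ are independent, $\sigma>0$, and $\operatorname{rank}\Sigma\le n/4$.

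No condition is placed on the nonzero eigenvalues of $\Sigma$. Let $S(b)^2=\sigma^2+(b-\beta)^T\Sigma(b-\beta)$ be the prediction error, and let $\hat S(b)^2$ be the mean squared validation error. Under Condition 2, both are almost surely functions of the training fit $Xb$. We regard them as functions on $T=T(X,y)$.

**Theorem 3.1 (Enough validation data).** *Assume Conditions 1 and 2. For training data in an event of probability at least $1-2e^{-n/32}$,*
$$
E\Big[\sup_{T}|\hat S-S|\ \Big|\ X,y\Big]\le C\sqrt{\operatorname{Var}(Y)\,D/m}.
$$
*The same bound holds for the conditional expectation of $S(\hat\theta)-\min_TS$, for any validated fit $\hat\theta$.*

**Theorem 3.2 (A custom penalty can lose).** *Assume Condition 1, $p\ge C$, $m\ge C$ and $n\ge Cm$. Put $D_m=\min\{D,m\}$. For every $\sigma>0$ there is a model satisfying Condition 2, with $\beta^T\Sigma\beta\le\sigma^2$, in which the following hold together with probability at least $0.9$.*

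*(i) Every validated fit $\hat\theta$ has $S(\hat\theta)^2-\min_TS^2\ge c\sigma^2D_m/m$.*

*(ii) Every validated LASSO fit, obtained from $Q=\{1\}$ on the same data, has $S^2-\sigma^2\le C\sigma^2(1/m+D_m/n)$.*

Both theorems are proved in Sec. 5.4.

Suppose $m,p\to\infty$ with $n\ge Cm$. Then $S(\hat\theta)-\min_TS$ tends to zero in probability, uniformly over models satisfying Condition 2 with $\operatorname{Var}(Y)\le1$, if and only if $m/D\to\infty$.

In Theorem 3.2, the excess error $S^2-\sigma^2$ of the custom penalty is at least $c\min\{D,m,n/m\}$ times that of the LASSO. This happens even though every LASSO fit is a candidate in the custom search.

### 3.2 Fixed Design

We next ask whether another selection criterion could do better. The design is now arbitrary.

**Condition 3.** The matrix $X$ is deterministic. The training and validation responses $y,y'$ are independent $N(X\beta,\sigma^2I_n)$ vectors, and $\|X\beta\|^2\le n\sigma^2$.

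A *selection rule* is a measurable, possibly randomized, function of $(X,y,y',\sigma)$ with values in $T(X,y)$. This includes choosing the penalty by cross-validation, by an information criterion, or by the instability curves of [1]. Define
$$
\mathcal R(n,p)=\sup_X\ \inf_{\hat\theta}\ \sup_\beta\ \frac1n\Big\{E\|\hat\theta-X\beta\|^2-\inf_\rho E\|\theta_\rho(y)-X\beta\|^2\Big\},
$$
where $\hat\theta$ ranges over selection rules and $\beta$ obeys Condition 3.

**Theorem 3.3 (All selection rules).** *Assume Conditions 1 and 3. Minimizing $\|y'-\theta\|$ over $T(X,y)$ gives*
$$\mathcal R(n,p)\le C\sigma^2\min\{1,\sqrt{D/n}\}.$$
*If $n\ge C$ and $p\ge n^C$, then with $\lambda=\log(e+n/D)$,*
$$
\mathcal R(n,p)\ge c\sigma^2\min\{1,\sqrt{D(L/\lambda)/n}\}\ge c\,\sigma^2\lambda^{-1/(2\nu)}\min\{1,\sqrt{D/n}\}.
$$

The proof is in Sec. 5.5.

Where the lower bound applies, the two bounds have the same order if $n=O(D)$. They also do if $d$ is fixed and $\log p\ge(\log n)^2$. For polynomials they never differ by more than a factor of order $(\log n)^{1/6}$.

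**Corollary 3.1.** *Under Conditions 1 and 3, as $n\to\infty$, $\mathcal R(n,p)/\sigma^2\to0$ if and only if $D=o(n)$. For polynomials of unrestricted degree this means $\log p=o(n^3)$. For bridge mixtures it means $\log p=o(n^2)$.*

*Proof.* The upper bound gives sufficiency. If $D/n$ is bounded below along a subsequence, then $\lambda$ is bounded there. Since $D\le C\sqrt L$, we also have $p\ge n^C$ eventually, so the lower bound applies. ∎

### 3.3 Weights and Shifted Locations

When $n>p$, the penalty in [1] has adaptive weights and is centered at a pilot estimate. The upper bound extends to this case.

**Corollary 3.2.** *Assume Condition 1 and replace the penalty in (1.1) by $\sum_jw_j\rho(b_j-b_j^*)$, where $b^*$ and $w_j\in(0,\infty)$ may depend on $(X,y)$. Put $P=\sum_jw_j/\min_jw_j$. Then Theorem 2.1(i) holds with $D(\log P)$ in place of $D$ and $\|y-Xb^*\|$ in place of $\|y\|$.*

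*Proof.* Translate $b$ by $b^*$ and rescale so that $\min_jw_j=1$. The proof in Sec. 5.1 uses the norms only through the penalty and property (5.3). That property holds for $(\sum_jw_j|b_j|^q)^{1/q}$ with $L=\log P$. Monotonicity follows from $w_j\ge1$, and the rest from Hölder's inequality. ∎

## 4. Discussion

Counting tuning parameters can greatly overstate the cost of a custom penalty. The family of all nonnegative polynomials has infinitely many parameters, yet under Condition 2 it can be searched with slightly more than $(\log p)^{1/3}$ validation points. On the other hand, containing the LASSO does not guarantee predicting as well as the LASSO.

The lower bounds are worst-case statements. They use duplicated covariates on very different scales, and their constants are not tuned to sizes such as $p=100$. They do not contradict the simulations in [1].

Three questions remain. We have not removed the factor $\lambda^{1/(2\nu)}$ in Theorem 3.3; when $p$ is a fixed power of $n$, its lower bound gives only the order $\sigma^2/\sqrt n$. That lower bound concerns selecting a fit and does not cover averaging several fits. Finally, Theorem 3.1 does not cover covariances of rank greater than $n/4$.

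## 5. Supplement: Proofs from Secs. 2 and 3

We use the following published facts. The first three are in [13].

- **(F1)** Dudley's inequality: $\mathcal W(U)\le C\int_0^{\operatorname{diam}U}\sqrt{\log N(U,\varepsilon)}\,d\varepsilon$, where $N$ is the covering number.
- **(F2)** For a matrix $M$, $\mathcal W(MU)\le\|M\|\mathcal W(U)$. Also $E\sup_U|\langle g,u\rangle|\le2\mathcal W(U)+\sup_U\|u\|$.
- **(F3)** For an $n\times J$ standard Gaussian matrix with $J\le n$, each of $s_{\min}\ge\sqrt n-\sqrt J-t$ and $s_{\max}\le\sqrt n+\sqrt J+t$ holds with probability at least $1-e^{-t^2/2}$.
- **(F4)** For a standard Gaussian matrix $\Gamma$ with $m$ rows, $E\sup_U\big|\|\Gamma u\|-\sqrt m\|u\|\big|\le CE\sup_U|\langle g,u\rangle|$; see [14].
- **(F5)** Consider the convex $\Lambda$-Lipschitz functions on an interval of length $t$ that vanish at its right endpoint. They can be split into at most $\exp(C\sqrt{\Lambda t})$ classes of uniform diameter at most one. This is Bronshtein's theorem [12], rescaled.

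We also use
$$
c\log(eL)\le D(L)\le CL^{1/\nu},\qquad D(L)\le Ct^{1/\nu}D(L/t)\quad(1\le t\le L). \tag{5.1}
$$
The first bound follows by comparing $\kappa(L)$ with $L^{1/(2\nu)}$. The second holds because $x\log(e/x^\nu)$ is bounded on $(0,1]$. For the third, if $\kappa(L/t)=d$ then $D(L)/D(L/t)\le1+\log t$. Otherwise $D(L/t)\ge(L/t)^{1/\nu}/2$.

### 5.1 Upper Bound in Theorem 2.1

**Lemma 1.** *Every fit satisfies $\|\theta\|^2+\|y-\theta\|^2\le\|y\|^2$, so $T(X,y)$ has diameter at most $\|y\|$. Let $b,b'$ solve (1.1) for two penalties, with fits $\theta,\theta'$. If $\delta\ge0$ and $e^{-\delta}\|b\|_q\le\|b'\|_q$ for all $q\in Q$, then $\langle y-\theta',\theta-\theta'\rangle\le\delta\|y\|^2$, and*
$$
\|\theta-\theta'\|^2\le\|y-\theta\|^2-\|y-\theta'\|^2+2\delta\|y\|^2. \tag{5.2}
$$

*Proof.* Suppose $\|a\|_q\le\|b'\|_q$ for all $q\in Q$. On the segment from $b'$ to $a$, the penalty never exceeds its value at $b'$. So the squared error cannot decrease along it, which gives $\langle y-\theta',Xa-\theta'\rangle\le0$.

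Taking $a=0$ proves the first claim. It says that all fits lie in the ball with center $y/2$ and radius $\|y\|/2$. Taking $a=e^{-\delta}b$ gives
$$\langle y-\theta',\theta-\theta'\rangle\le(1-e^{-\delta})\langle y-\theta',\theta\rangle\le\delta\|y\|^2.$$
Expanding $\|y-\theta\|^2$ around $\theta'$ gives (5.2). ∎

For $b\ne0$ let $h_b(x)=\log\|b\|_{1/x}$. By Hölder's inequality and the monotonicity of $\ell_q$ norms,
$$
h_b\text{ is convex on }(0,1],\text{ with slopes in }[0,L]. \tag{5.3}
$$

**Lemma 2.** *For $0<\delta\le1$, the nonzero vectors can be split into at most $\exp(CD/\sqrt\delta)$ classes such that, within a class, $h_b-h_{b'}$ has oscillation at most $\delta$ on $\{1/q:q\in Q\}$.*

*Proof.* Put $H=(4/\delta)(h_b-h_b(1))$ and $\Lambda=4L/\delta$. Then $H$ is convex, has slopes in $[0,\Lambda]$, and vanishes at $1$. It is enough to form classes whose members differ by at most $2$ at each point $1/q$. For bridge mixtures, (F5) does this.

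For polynomials let $\kappa=\kappa(L)$, so $\kappa^3\le\Lambda$. For $i\le\kappa$, let $s_i$ be the slope of the chord of $H$ over $[1/(i+1),1/i]$. The integers $\lfloor\kappa s_i/\Lambda\rfloor$ form a nonincreasing sequence in $\{0,\dots,\kappa\}$. There are at most $4^\kappa$ such sequences.

Fix one. Given $\lfloor H(1/i)\rfloor$, the value $H(1/(i+1))$ lies in an interval of length at most $1+\Lambda/(\kappa i^2)$. Its integer part therefore has at most $3+\Lambda/(\kappa i^2)\le4\Lambda/(\kappa i^2)$ possible values. So the number of possible lists $(\lfloor H(1/i)\rfloor)_{i\le\kappa+1}$ is at most
$$
4^\kappa\frac{(4\Lambda/\kappa)^\kappa}{(\kappa!)^2}\le\Big(\frac{16e^2\Lambda}{\kappa^3}\Big)^\kappa\le\exp(CD/\sqrt\delta).
$$

If $\kappa=d$, these lists define the classes. Otherwise $(\kappa+1)^3>L$, and we refine them by applying (F5) to $H-H(1/(\kappa+1))$ on $(0,1/(\kappa+1)]$. This adds at most $C\sqrt{\Lambda/(\kappa+1)}\le C\kappa/\sqrt\delta$ to the logarithm of the count. ∎

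*Proof of Theorem 2.1(i).* Let $0<\varepsilon\le1$ and $\delta=\varepsilon^2/3$. Group the nonzero solutions by their class in Lemma 2. Subdivide according to which interval of length $\delta\|y\|^2$ contains $\|y-\theta\|^2$. Give the zero solution its own group.

For two solutions in one group, label them so that $h_b-h_{b'}\le0$ at some point $1/q$. Then $h_b-h_{b'}\le\delta$ at all such points, and (5.2) gives $\|\theta-\theta'\|\le\varepsilon\|y\|$. Taking closures, $T(X,y)$ is covered by $\exp(CD/\varepsilon)$ sets of diameter at most $\varepsilon\|y\|$. By (F1),
$$\mathcal W(U)\le C\|y\|\int_0^\tau\sqrt{D/\varepsilon}\,d\varepsilon\le C\|y\|\sqrt{\tau D}.$$
The last claim follows from the case $\tau=1$ and the bound $\mathcal W(T)\le\|y\|\sqrt n$. ∎

### 5.2 The Construction and the Lower Bound in Theorem 2.1

A *block* with vector $v$, size $u\in\mathbb N$ and scale $a>0$ consists of $u$ identical columns $v/(ua)$. By Jensen's inequality, the least penalty at which it contributes $zv$ to the fit is
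$$F(z)=u\rho(az).$$
For a design made of blocks, (1.1) is thus a problem with one coefficient $z$ per block. Since $F$ is even and convex with $F(0)=0$,
$$
F(t)\le1\ \Rightarrow\ F(z)\le|z|/t\ \text{ for }|z|\le t,\qquad F(t)\ge1\ \Rightarrow\ F(z)\ge|z|/t-1\ \text{ for all }z. \tag{5.4}
$$
Unused rows and columns of a design are set to zero.

**Lemma 3 (Independent switches).** *Let $k,N\ge1$ be integers with $3k-1\le d$, and let $R\ge1$. There are sizes $u_{t,i}\le\exp(Ck^\nu N\log(2R))$ and scales $a_{t,i}$, for $t\le k$ and $i\le N$, whose costs $F_{t,i}$ have these properties.*

*(a) For each $I\in\{1,\dots,N\}^k$, some $\rho$ in the family gives $F_{t,I_t}(R)\le1$ for all $t$, and $F_{t,i}(1/R)\ge1$ for all $t$ and $i\ne I_t$.*

*(b) For every $\rho$, $t$ and $z$, the sequence $i\mapsto F_{t,i}(z)$ is convex.*

*Proof.* **Step 1.** Choose reciprocals of exponents $x_1<\dots<x_{2k}$ with consecutive gaps in $[\delta,9\delta]$. For polynomials use the exponents $k,\dots,3k-1$ and $\delta=1/(9k^2)$. For bridge mixtures use $x_j=1/2+j/(4k)$ and $\delta=1/(4k)$. Put
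$$h=\lceil(2/\delta)\log_2(6R^2)\rceil,\qquad\ell_{t,i}=h(11Nt+i).$$
Let $G$ be continuous and piecewise linear, with slope $(x_{2t-1}+x_{2t})/2$ on $[\ell_{t,1},\ell_{t,N}]$ and slope $(x_{2t}+x_{2t+1})/2$ on $[\ell_{t,N},\ell_{t+1,1}]$. Define
$$u_{t,i}=2^{\ell_{t,i}},\qquad a_{t,i}=2^{-G(\ell_{t,i})},\qquad g_x(\ell)=x\ell-G(\ell).$$
The bound on the sizes follows from $\ell_{t,i}\le12hkN$. We have
$$F_{t,i}(z)=\sum_q\alpha_q\big(|z|\,2^{g_{1/q}(\ell_{t,i})}\big)^q.$$
For fixed $t$, the exponent $g_x(\ell_{t,i})$ is affine in $i$. This proves (b).

**Step 2.** Fix $I$, write $\ell_t^*=\ell_{t,I_t}$, and let $x\in\{x_{2t-1},x_{2t}\}$. On $[\ell_{t,1},\ell_{t,N}]$ the slope of $g_x$ has absolute value at most $9\delta/2$. It is at most $-\delta/2$ to the right of this interval and at least $\delta/2$ to the left. Hence, for $t'\ne t$,
$$
g_x(\ell_{t'}^*)-g_x(\ell_t^*)\le\frac{hN\delta}2\big(9-(11|t-t'|-1)\big)\le-|t-t'|. \tag{5.5}
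$$
For $i\ne I_t$, choose $x=x_{2t}$ if $i>I_t$ and $x=x_{2t-1}$ if $i<I_t$. Then
$$
g_x(\ell_{t,i})-g_x(\ell_t^*)\ge h\delta/2\ge\log_2(6R^2). \tag{5.6}
$$

**Step 3.** Take
$$
\rho(z)=\sum_{t=1}^k\ \sum_{x\in\{x_{2t-1},x_{2t}\}}\Big(\frac{|z|\,2^{-g_x(\ell_t^*)}}{6R}\Big)^{1/x}.
$$
All exponents are at least one, so (5.5) gives $F_{t',I_{t'}}(R)\le\frac26\sum_t2^{-|t-t'|}\le1$. By (5.6), one term of $F_{t,i}(1/R)$ is at least one when $i\ne I_t$. ∎

**Lemma 4.** *Consider a design with $N$ blocks, a response $y$, and solution coefficients $z_i$. Let $R\ge1$.*

*(a) If $N'$ blocks have $F_i(1/R)\ge1$, the sum of their $|z_i|$ is at most $(N'+\|y\|^2)/R$.*

*(b) Suppose all the vectors $v_i$ have length one, $F_I(R)\le1$, and $F_i(1/R)\ge1$ for $i\ne I$. Then the fit satisfies*
$$\|\theta-\langle y,v_I\rangle v_I\|^2\le2\|y\|(N+\|y\|^2)/R.$$

*Proof.* Comparison with zero gives $\sum_iF_i(z_i)\le\|y\|^2$. Now (5.4) gives (a).

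For (b), put $\theta^\circ=\langle y,v_I\rangle v_I$ and $e=\sum_{i\ne I}|z_i|$. Both $\theta$ and $\theta^\circ$ lie in the ball of Lemma 1, which settles the case $\|y\|>R$. Otherwise, comparison with $\theta^\circ$ gives $\|y-\theta\|^2\le\|y-\theta^\circ\|^2+\|y\|/R$. Since $y-\theta^\circ$ is orthogonal to $v_I$,
$$\|y-\theta\|^2\ge\|y-\theta^\circ\|^2+\|\theta-\theta^\circ\|^2-2\|y\|e.$$
Combine these and apply (a) with $N'=N-1$. ∎

**Lemma 5.** *For $\Lambda\ge4$ and $B\ge1$ there are integers $k,r\ge1$ with $3k-1\le d$, $k^\nu4^r\le\Lambda$ and $c\min\{D(\Lambda),B\}\le kr\le B$.*

*Proof.* Start with $k=\min\{\lfloor(d+1)/3\rfloor,\lfloor(\Lambda/4)^{1/\nu}\rfloor\}$ and $r=\lfloor\log_4(\Lambda/k^\nu)\rfloor$. Then $c\kappa(\Lambda)\le k\le\kappa(\Lambda)$ and $r\ge c\log(e\Lambda/k^\nu)$, so $kr\ge cD(\Lambda)$. While $kr>B$, reduce by one a factor that exceeds one. Each such step at most halves the product. ∎

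For $s\in\{\pm1\}^r$ define the unit vector
$$v_s=(1,\,s/\sqrt r)/\sqrt2\in\mathbb R^{r+1}.$$
These vectors span $\mathbb R^{r+1}$. Let $e_0$ be the first coordinate vector and let $\eta=1/200$.

**Lemma 6 (A cube of fits).** *Let $p\ge C$ and $B\ge1$. There are $k,r$ with $c\min\{D,B\}\le kr\le B$, and a $k(r+1)\times p$ matrix $A$ of full row rank, with the following property. Put $y^0=(e_0,\dots,e_0)$. For every $s=(s_1,\dots,s_k)\in\{\pm1\}^{kr}$, some fit for $(A,y^0)$ is within $\eta\|y^0\|$ of*
$$\zeta_s=\tfrac12\big((1,s_t/\sqrt r)\big)_{t\le k}.$$

*Proof.* Apply Lemma 5 with $\Lambda=c_0L$, and then Lemma 3 with $N=2^r$ and $R=4N/\eta^2$. Give each group $t$ its own $r+1$ rows, and give its $N$ blocks the vectors $v_s$ on those rows. The number of columns is at most $kN\exp(Ck^\nu2^rr)\le\exp(C\Lambda)$. This is at most $p$ if $c_0$ is small. By (5.1), $D(\Lambda)\ge cD$.

The optimization separates over groups. For the penalty in Lemma 3(a), Lemma 4(b) puts the fit in group $t$ within $\eta$ of $\langle e_0,v_{s_t}\rangle v_{s_t}=\frac12(1,s_t/\sqrt r)$. Finally, $\|y^0\|=\sqrt k$. ∎

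*Proof of Theorem 2.1(ii).* Take $B=n/2$, so $k(r+1)\le n$. Choosing $s$ to match the signs of $g$ gives
$$
\mathcal W(T(A,y^0))\ge\frac{k\sqrt r}{\sqrt{2\pi}}-\eta\sqrt k\sqrt{2kr}\ge c\|y^0\|\sqrt{kr}.\qquad∎
$$

### 5.3 Proof of Theorem 2.2

Let $\hat b$ solve (1.1) for a polynomial of any degree, with fit $\theta$. We may assume $\hat b\ne0$, since zero is a LASSO fit. Let $b$ minimize the squared error subject to $\|b\|_q^q\le\|\hat b\|_q^q$ for $q=1,\dots,d$. Zero is strictly feasible, so Lagrange multipliers exist and $\theta_d=Xb$ is a fit of degree $d$. Since $\hat b$ is feasible, $\langle y-\theta_d,\theta-\theta_d\rangle\le0$.

For $q>d$ we have $\|b\|_q\le\|b\|_d\le\|\hat b\|_d\le e^{L/d}\|\hat b\|_q$. Lemma 1 then gives $\langle y-\theta,\theta_d-\theta\rangle\le(L/d)\|y\|^2$. Adding the two inequalities proves the upper bound.

For the lower bound take $y=(1,1)$. Use a block of size and scale one on the first coordinate. Use a block of size $u=p-1$ and scale $a=u^{-1/d}$ on the second. For degree $d$,
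$$F_2(z)-F_1(z)=\sum_{q\le d}\alpha_q(u^{1-q/d}-1)|z|^q$$
is nondecreasing on $[0,\infty)$. So every point of $T_d$ has $\theta_2\le\theta_1$.

For $\rho(z)=|z/a|^q$, the costs are $|z/a|^q$ and $u|z|^q$, and the fit tends to $(a,1)$ as $q\to\infty$. The distance from this point to $T_d$ is at least $(1-a)/\sqrt2=\|y\|(1-a)/2$. ∎

### 5.4 Random Design Case, Sec. 3.1

Write $\Sigma=A^TA$, where $A$ has $J=\operatorname{rank}\Sigma$ rows. The training and validation designs are $GA$ and $G'A$, with $G,G'$ independent standard Gaussian matrices. Let $\epsilon'$ be the validation noise. We work with the coordinates $\theta=Ab$. Put $\theta^*=A\beta$ and $\Theta=G^+T(X,y)$, where $G^+$ is the pseudoinverse.

*Proof of Theorem 3.1.* Let $v=\operatorname{Var}(Y)$. By (F3) and Gaussian concentration, $\|G^+\|\le4/\sqrt n$ and $\|y\|\le2\sqrt{nv}$ with probability at least $1-2e^{-n/32}$. On this event, Theorem 2.1 and (F2) give $\mathcal W(\Theta)\le C\sqrt{vD}$. Also $\sup_\Theta\|\theta\|\le8\sqrt v$.

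For $u=(\theta^*-\theta,\sigma)$ we have $S=\|u\|$ and $\sqrt m\,\hat S=\|[G',\epsilon'/\sigma]u\|$. The first claim now follows from (F4) and (F2). The second follows from $S(\hat\theta)-\min S\le2\sup|\hat S-S|$. ∎

*Proof of Theorem 3.2.* **Step 1: the model.** We may assume $m\ge C_1D$ for a large constant $C_1$. Otherwise, use only $p'$ covariates, where $p'<p$ is the largest integer with $C_1D(\log p')\le m$. When $m$ is large, so is $p'$, and $D(\log p')\ge cm$ by (5.1).

Take $A$ from Lemma 6 with $B=D$, so that $cD\le kr\le D$ and $J\le2kr$. By (5.1), $kr$ is large when $p$ is. Choose $\beta$ and $\sigma$ so that
$$\theta^*=y^0,\qquad\sigma\sqrt{kr}=100\sqrt m\,\|\theta^*\|.$$
Rescaling the covariates and response together gives any prescribed $\sigma$.

**Step 2: the training sample preserves the cube.** Let $\bar\theta\in\Theta$ be the least squares estimate and let $H=G^TG/n$. For $n\ge Cm$, with probability at least $0.98$,
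$$
\|H-I\|\le\eta,\qquad\|\bar\theta-\theta^*\|^2\le C\sigma^2J/n\le\eta^2\|\theta^*\|^2. \tag{5.7}
$$
Condition on such a sample. Replacing $y$ by its projection $G\bar\theta$ changes no fit.

Let $\theta^0$ be the fit for $(A,\theta^*)$ with penalty $\rho$, and let $\theta\in\Theta$ correspond to $n\rho$. Monotonicity of the subdifferential of the penalty gives
$$\langle H(\bar\theta-\theta)-(\theta^*-\theta^0),\ \theta-\theta^0\rangle\ge0.$$
By Lemma 1 and (5.7), $\|\bar\theta-\theta\|\le4\|\theta^*\|$. Therefore
$$\|\theta-\theta^0\|\le\|H-I\|\|\bar\theta-\theta\|+\|\bar\theta-\theta^*\|\le5\eta\|\theta^*\|.$$
So $\Theta$ has a point within $6\eta\|\theta^*\|$ of each $\zeta_s$.

**Step 3: some fit has a low validation error.** Put $g=G'^T\epsilon'/\|\epsilon'\|$, which is standard normal in $\mathbb R^J$. Validation minimizes
$$V(\theta)=\|G'(\theta-\theta^*)\|^2-2\|\epsilon'\|\langle g,\theta-\theta^*\rangle.$$
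With probability at least $0.98$, all of the following hold:

- the singular values of $G'$ lie in $[\sqrt m/2,3\sqrt m]$;
- $\sigma\sqrt m/2\le\|\epsilon'\|\le2\sigma\sqrt m$ and $\|g\|\le2\sqrt J$;
- $\max_s\langle g,\zeta_s-\theta^*\rangle\ge\|\theta^*\|\sqrt{kr}/5$.

For the last item, the maximum has mean $k\sqrt r/\sqrt{2\pi}$ and variance at most $k/2$, while $\|\theta^*\|\sqrt{kr}=k\sqrt r$.

We have $\|\zeta_s-\theta^*\|=\|\theta^*\|/\sqrt2$. So Step 2 gives $\theta\in\Theta$ with $\|\theta-\theta^*\|\le\|\theta^*\|$ and $\langle g,\theta-\theta^*\rangle\ge\|\theta^*\|\sqrt{kr}/10$. For this point,
$$V(\theta)\le(9-10)m\|\theta^*\|^2=-m\|\theta^*\|^2.$$

**Step 4: no accurate fit does as well.** Let $U$ be the part of $\Theta$ within $\tau\|\theta^*\|$ of $\theta^*$. Apply Theorem 2.1(i) with response $G\bar\theta$, followed by (F2) and Markov's inequality. With probability at least $0.98$, $|\langle g,\theta-\theta^*\rangle|\le C\|\theta^*\|\sqrt{\tau D}$ throughout $U$. Then $V\ge-Cm\|\theta^*\|^2\sqrt\tau$ on $U$.

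For a small absolute constant $\tau$, no validated fit lies in $U$. Enlarge the constant in $n\ge Cm$ so that (5.7) gives $\|\bar\theta-\theta^*\|\le\tau\|\theta^*\|/2$. Then
$$S(\hat\theta)^2-\min S^2\ge\tfrac34\tau^2\|\theta^*\|^2\ge c\sigma^2D/m.$$

**Step 5: the LASSO.** For $Q=\{1\}$, any two solutions satisfy (5.2) with $\delta=0$ in one order or the other. Thus the LASSO fits within distance $t$ of $\bar\theta$ have covering numbers at most $1+Ct^2/\varepsilon^2$. By (F1), their width is at most $Ct$.

Let $\bar\theta+\Delta$ be a validated LASSO fit. Comparing its validation error with that of $\bar\theta$ gives
$$
m\|\Delta\|^2/4\le4\sigma\sqrt m\,|\langle g,\Delta\rangle|+18m\|\bar\theta-\theta^*\|\|\Delta\|.
$$
So either $\|\Delta\|\le144\|\bar\theta-\theta^*\|$, or $\|\Delta\|^2\le32\sigma|\langle g,\Delta\rangle|/\sqrt m$.

By (F2) and Markov's inequality, the probability that the second inequality holds for some LASSO fit with $t\le\|\Delta\|<2t$ is at most $C\sigma/(t\sqrt m)$. Sum over $t=2^jC_2\sigma/\sqrt m$, $j\ge0$. The sum is at most $0.02$ for a large constant $C_2$. Together with (5.7), this proves (ii). The four exceptional events have total probability at most $0.08$. ∎

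### 5.5 Fixed Design Case, Sec. 3.2

*Proof of Theorem 3.3.* Put $\mu=X\beta$. A validated fit satisfies, for every $\rho$,
$$\|\hat\theta-\mu\|^2\le\|\theta_\rho-\mu\|^2+2\langle y'-\mu,\hat\theta-\theta_\rho\rangle.$$
Given $y$, the last term has expectation at most $2\sigma\mathcal W(T(X,y))$. Theorem 2.1 and $E\|y\|\le\sigma\sqrt{2n}$ prove the upper bound.

For the lower bound we may take $\sigma=1$. We add rows of pure noise to the construction so that any penalty which makes two vectors $v_s$ cheap must also fit this noise. We then use Assouad's method [15].

**Step 1: the design.** Apply Lemma 5 with $\Lambda=c_1L/\lambda$ and $B=c_2n$. Here $c_2$ is a small constant, and $c_1$ is chosen below. The assumptions on $n$ and $p$ ensure $\Lambda\ge4$ and $B\ge1$. Put
$$N=2^r,\qquad n_1=\lfloor n/(2k)\rfloor,\qquad W=(Nn_1)^3.$$
Then $n_1\ge r/(4c_2)$, so $n_1$ is large and $n_1\ge16r$.

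Apply Lemma 3 with $2N$ positions per group and $R=W^3$. Each group has its own $r+1$ signal rows and $n_1$ noise rows, which uses at most $n$ rows in all. The $N$ even positions carry the vectors $v_s$ on the signal rows. Each odd position carries $n_1$ blocks of its size and scale, one for each noise row $j$, with vector $W^2e_j$. The optimization separates over groups and over noise rows.

We have $\log(2R)\le Cr\log(en/(kr))$. By Lemma 5 and (5.1), $\log(en/(kr))\le C\lambda\log(e/c_1)$. There are at most $Nn$ blocks, so the number of columns is at most
$$n\exp\{Cc_1\log(e/c_1)L\}.$$
For small $c_1$ this is at most $n\sqrt p\le p$.

**Step 2: the signals and a good penalty.** Let $\gamma=\sqrt{n_1}/4$. For $s_t\in\{\pm1\}^r$, give group $t$ the mean $\mu_t=(\gamma,s_t)$ on its signal rows and zero on its noise rows. Then $\mu$ is in the column space of $X$ and $\|\mu_t\|^2\le n_1/8$, so Condition 3 holds.

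Let $\Delta_t(s)$ be the squared distance from $\mu_t$ to the line $\mathbb Rv_s$. If $s$ and $s_t$ differ in $H$ places, then $\langle\mu_t,v_s\rangle=(\gamma+\sqrt r-2H/\sqrt r)/\sqrt2$. Hence
$$
\Delta_t(s)-\Delta_t(s_t)\ge2\gamma H/\sqrt r. \tag{5.8}
$$

Take the penalty from Lemma 3(a) that selects $v_{s_t}$ in every group. By Lemma 4(a), its fit in noise row $j$ is at most $(N+y_j^2)/W$ in absolute value. By Lemma 4(b), its fit in the signal rows has mean squared distance at most $CNn_1^{3/2}/W^3$ from the projection on $\mathbb Rv_{s_t}$. That projection has risk $\Delta_t(s_t)+1$. By Minkowski's inequality and the choice of $W$,
$$
\inf_\rho E\|\theta_\rho-\mu\|^2\le\sum_t\big(\Delta_t(s_t)+C\big). \tag{5.9}
$$

**Step 3: every fit.** Let $\mathcal E_t$ be the event that the response in group $t$ has squared norm at most $4n_1$, and its part in the noise rows has squared norm at least $n_1/2$. Then $P(\mathcal E_t^c)\le Ce^{-cn_1}$. Work on $\mathcal E_t$ and consider any $\rho$.

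Suppose two even positions have $F_{t,i}(1/W)\le1$. By Lemma 3(b), so does an odd position between them. By (5.4), it can fit each noise response $y_j$ exactly at cost at most $|y_j|/W$. Thus $(y_j-\theta_j)^2\le|y_j|/W$, and the fit on the noise rows is within distance one of the response.

Otherwise, at most one even position has this property. By Lemma 4(a), the fit on the signal rows is then within $(N+4n_1)/W$ of some line $\mathbb Rv_s$.

Both conclusions are closed conditions on the fit, so one of them holds at each point of $T(X,y)$.

Given a selection rule, let $\hat s_t$ index a line nearest to the signal part of its fit in group $t$. In the first case the loss in that group is at least $(\sqrt{n_1/2}-1)^2\ge n_1/8\ge\Delta_t(\hat s_t)$. In the second it is at least $\Delta_t(\hat s_t)-1$. Since $n_1P(\mathcal E_t^c)\le C$,
$$
E\|\hat\theta-\mu\|^2\ge\sum_t\big(E\Delta_t(\hat s_t)-C\big). \tag{5.10}
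$$

**Step 4: averaging.** Draw the $kr$ signs independently and uniformly. The design does not depend on them. Each sign enters $(y,y')$ only as the mean of two independent normal variables of variance one. So any estimate of it is wrong with probability at least $\Phi(-\sqrt2)$, where $\Phi$ is the standard normal distribution function.

By (5.8)–(5.10), the average difference of the two risks is at least
$$
k\big(2\Phi(-\sqrt2)\gamma\sqrt r-C\big)\ge c\sqrt{nkr},
$$
because $n_1$ is large. Divide by $n$. By Lemma 5 and (5.1), $kr\ge c\min\{D(L/\lambda),n\}$, which gives the first lower bound. Another use of (5.1) gives the second. ∎
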